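# What Arrival Order and Arrival Forecasts Are Worth: A Trichotomy for Shape-Constrained Bandits With Persistent Contexts

Claude

*Autonomous unpublished manuscript*

***Abstract*—A radio that learns its transmission parameters can reuse observations across contexts when the expected reward has a known shape. The benefit depends on the order in which contexts arrive, which the radio neither controls nor foresees. We determine what order and foresight can be worth, for every set of rules that constrain the level sets of the rewards. Regret is measured on each arrival sequence, in the worst case over rewards with a known gap $\Delta$, up to factors polynomial in the number of arms $A$, $1/\Delta$ and $\log T$. When contexts persist for order $A\Delta^{-2}\log T$ rounds, exactly three cases occur. If the rules are closed under XOR, neither order nor foresight matters. If they are closed under OR but not XOR, as for monotonicity on partial orders, one online algorithm has at most the square of the regret of the best policy that knows the whole sequence. The exponent two is optimal, and a random order is as good as the best order. Every other rule set admits structures on which foresight lowers the regret from $\Omega(\sqrt T)$ to polylogarithmic. Without persistence we prove weaker upper bounds, which lose powers of a VC dimension and compare with a smaller gap. We also find the optimal regret of every sequence for rewards that are unimodal on a line with unknown peaks.**

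***Index Terms*—Contextual MAB, unimodal MAB, shape constraints, context arrivals, transductive learning, regret bounds.**

## I. Introduction

A transmitter that selects a rate or a power level usually has side-information, such as the harvested energy or the assigned channel. Learning each context separately is slow when contexts are numerous. Physics offers a shortcut: a rate that fails at high power also fails at low power, so one context can spare the exploration of another.

Qureshi and Tekin [1] developed this idea for multi-armed bandits (MABs) whose rewards are unimodal in both arms and contexts. They allowed arbitrary arrivals and asked how structure and arrivals jointly determine the speed of learning. In their experiments, the context structure gave a clear gain when good contexts came first and almost none in the reverse order. Their regret bound expresses this through coefficients $\gamma_{x,a}\in[0,1]$, which are defined by the algorithm's own sample counts. It therefore does not identify the favorable sequences. Nor does it say how much a learner loses by not knowing which contexts will come.

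We answer both questions for a large class of shapes. Our benchmark is $R^*(\mathbf x)$, the minimax regret of a policy that is given the whole arrival sequence $\mathbf x$ in advance. Our contributions are the following. All assume a known reward gap and hide factors polynomial in $A$, $1/\Delta$ and $\log T$.

- We prove a trichotomy for persistent arrivals (Theorem 1). Depending only on the closure properties of the rules, the online regret can be kept to $R^*$, can be kept to $(R^*)^2$ and to no smaller power, or cannot be bounded by any power of $R^*$.
- For union-closed structures and persistent arrivals, an explicit record number $\rho_0(\mathbf x)$ identifies the favorable sequences. An online algorithm achieves regret $\rho_0$, and no policy beats $\sqrt{\rho_0}$ even with a forecast. A random order without a forecast matches the best order with one.
- In the first two cases we treat contexts that change in every round (Theorem 2). If a forecast allows polylogarithmic regret at every gap, with polynomial dependence on the gap, then no forecast is needed.
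- In the model of [1], with unknown peaks, the optimal worst-case regret of every sequence depends only on its histogram (Theorem 3).

Section II reviews related work. Section III gives the model and Section IV gives examples. Section V presents the algorithms, and Section VI proves Theorems 1 and 2. Section VII treats contexts on a line, and Section VIII concludes.

## II. Related Work

### A. Shape Constraints in MABs

Unimodality over arms was analyzed in [2] and applied to rate selection in [3]. Unimodality over contexts was introduced in [1], and our first algorithm generalizes the way that work transfers upper confidence bounds. Minimax rates for isotonic rewards with stochastic scalar contexts appear in [4]. Lipschitz rewards with arbitrary arrivals are treated in [5].

Monotone rewards under decreasing arrivals form a restless rotting bandit, which admits logarithmic gap-dependent regret [6]. Increasing arrivals produce the $\sqrt T$ obstruction known for switching bandits [7]. Our results cover the orders between these extremes.

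### B. General Function Classes

Foster et al. [8] relate logarithmic regret to the star number for i.i.d. contexts, and to the eluder dimension [9] for adversarial contexts. These parameters describe a class under its worst distribution or worst sequence. Our record number is a one-sided, sequence-specific relative of the eluder dimension. Our lower bound on it uses the blocking argument of [7] and of apple tasting [10], [11].

### C. Transductive Learning and Classification Theorems

Advance knowledge of the instances was studied under full information in [12]. Chase et al. [13] proved that it reduces the mistake bound at most quadratically, for every class. That result compares two worst cases over sequences. We compare on each sequence and under bandit feedback, where a quadratic law turns out to depend on the structure.

Classifying constraint languages by their closure properties goes back to Schaefer [14]. It has been used for computational learnability in [15], [16]. We are not aware of such a classification for the effect of context arrivals.

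**TABLE I. Comparison With the Closest Results**

| Work | Feedback | Structures | Treatment of arrivals |
|---|---|---|---|
| [1] | Bandit | Unimodal on a line | Each sequence, implicit upper bound |
| [8] | Bandit | General classes | I.i.d., or worst sequence |
| [13] | Full | Binary classes | Worst sequence, with and without forecast |
| This work | Bandit | All level-set rules | Each persistent sequence, with and without forecast |

## III. Problem Formulation

### A. Description of the MAB Model

There is a set $\mathcal X$ of $X$ contexts, a set $\{1,\dots,A\}$ of $A\ge2$ arms, and a horizon $T\ge3$. The sequence $\mathbf x=(x_1,\dots,x_T)$ is fixed before play. In round $t$ the learner sees $x_t$, selects $a_t$, and receives an independent reward $r_t\in[0,1]$ with mean $\mu(x_t,a_t)$.

Let $V_\mu(x)=\max_a\mu(x,a)$. We say that $\mu$ has *gap* $\Delta\in(0,1/4]$ if, at each context $x$, all arms but one have mean at most $V_\mu(x)-\Delta$.

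An *episode* is a maximal run of equal contexts. Put
$$n=\lceil 32\Delta^{-2}\ln(2T^2)\rceil .$$
A sequence is *persistent* if every episode lasts at least $An$ rounds. We write $\tilde{\mathbf x}$ for $\mathbf x$ with its episodes in uniformly random order.

### B. Shape of the Expected Reward

*Definition 1:* A *structure* is a family $\mathcal H$ of subsets of $\mathcal X$ that contains $\emptyset$ and $\mathcal X$. The function $\mu$ has *shape* $\mathcal H$ if $\{x:\mu(x,a)\ge v\}\in\mathcal H$ for every arm $a$ and real $v$.

*Definition 2:* A *rule* is a set $Q\subseteq\{0,1\}^r$ that contains both constant vectors. Imposing $Q$ on contexts $(y_1,\dots,y_r)$ requires $(\mathbf 1_H(y_1),\dots,\mathbf 1_H(y_r))\in Q$. For a set $\Gamma$ of rules, a $\Gamma$*-structure* is the family of all $H\subseteq\mathcal X$ that satisfy a finite list of such requirements. The equality rule is always allowed.

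We call $\Gamma$ *OR-closed* or *XOR-closed* if each of its rules is closed under that coordinatewise operation. Its structures are then closed under union or symmetric difference, respectively. Conversely, any structure with one of these closure properties is itself such a rule.

### C. Definition of the Regret

Policies know $\mathcal H$, $A$, $T$ and $\Delta$. Define
$$R_\Delta(\pi,\mathbf x)=\sup\ \mathbb E\sum_{t=1}^T\big(V_\mu(x_t)-\mu(x_t,a_t)\big),\qquad R^*_\Delta(\mathbf x)=\inf_\pi R_\Delta(\pi,\mathbf x).$$
The supremum is over instances with shape $\mathcal H$ and gap $\Delta$. The infimum is taken separately for each $\mathbf x$, so $R^*_\Delta$ is the optimal regret with a perfect forecast. Note that $R^*_\Delta\ge R^*_{1/4}$.

We write $f\lesssim g$ if $f\le c(A\Delta^{-1}\ln T)^c(1+g)$ for an absolute constant $c$. This hides no dependence on $X$.

Our upper bounds assume no relation among arms, and our lower-bound instances are unimodal in the arms. All results therefore hold with or without arm unimodality.

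## IV. Resource Allocation Problems

### A. Rate Selection With Ordered Side-Information

Suppose that the success probability of every rate is nondecreasing in a partial order, such as the product order on power and channel quality. The level sets are the upward-closed sets. They are defined by the implication rule $y\Rightarrow z$, which is OR-closed and not XOR-closed. The three applications in [1] have this form, with a total order.

### B. Unimodality on a Graph With a Known Peak

Let the contexts be user positions, joined in a graph. Suppose that for each arm, every position has a path to the access point along which the reward does not decrease. The nonempty level sets are connected sets that contain the access point. This structure is union-closed.

### C. Transmission on an Assigned Beam

Let the context be a beam in a hierarchical codebook, and let success depend on whether the beam covers a single unknown direction. The successful beams form one branch of a tree. Two branches exclude each other, so the structure is closed under neither operation.

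Unimodality along an order is expressed by the rule $(y\wedge y')\Rightarrow z$, for $z$ between $y$ and $y'$. This rule is also closed under neither operation.

## V. The Learning Algorithms

### A. Persistent Arrivals

Level-Set Learning (LSL) stores an upper bound $u_j(a)$ for each arm and each finished episode $j$, whose context we denote by $y_j$. At a new context $x$ it uses the index
$$U(a)=\max_{H\in\mathcal H:\,x\in H}\ \min\big(\{1\}\cup\{u_j(a):y_j\in H\}\big).\tag{1}$$
For a partial order, this is the least bound stored at or above $x$, in the manner of the refined index of [1]. In Section IV-B it is a widest-path value.

**Algorithm 1: LSL.** Let $\eta=\Delta/8$. In episode $j$:

1. Choose $b\in\arg\max_aU(a)$. Play it $n$ times, and let $\hat\mu(b)$ be the sample mean.
2. If $\hat\mu(b)\ge U(b)-\Delta/2$, *accept* $b$. Store $u_j(b)=\hat\mu(b)+\eta$, and $u_j(a)=u_j(b)-\Delta$ for $a\ne b$.
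3. Otherwise *explore*. Play every other arm $n$ times, store $u_j(a)=\hat\mu(a)+\eta$ for all $a$, and replace $b$ by the empirically best arm.
4. Play $b$ until the episode ends.

### B. Arbitrary Arrivals

Predictive LSL (P-LSL) replaces the test in Step 1 by a prediction. It combines defensive forecasting [17] with an online-to-confidence-set conversion [18]. We do not claim that it is computationally efficient.

Here let $\eta=\Delta/20$ and $\sigma(u)=\operatorname{sgn}(u)\max\{|u|-\eta,0\}$. Let $d_t$ be the VC dimension of $\mathcal H$ on $\{x_1,\dots,x_t\}$, and put
$$\beta_t=8A\eta^{-2}\big(A\eta^{-1}(d_t+1)\ln(2X)+2\ln T\big).$$

Define a random member of $\mathcal H$ as follows. Draw $j$ uniformly from $\{0,\dots,X\}$, and then $j$ uniform contexts and $j$ uniform bits. Output a fixed largest member whose indicator takes those bits at those contexts, or $\emptyset$ if there is none. Let $H_{a,i}$ be independent copies of this set, and let $W_1$ be the law of
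$$f(x,a)=\eta\sum_{1\le i\le1/\eta}\mathbf 1\{x\in H_{a,i}\}.$$

Round $s$ *contradicts* a function $\nu$ if $|\nu(x_s,a)-p_s(a)|>3\eta$ for some arm $a$ that had positive probability in that round. Here $p_s$ is the prediction defined below. Let $\mathcal C_t$ consist of the functions with shape $\mathcal H$ and gap $\Delta$ that, for each $s<t$, are contradicted by at most $\beta_s$ of the first $s$ rounds.

**Algorithm 2: P-LSL.** In round $t$:

1. For each $a$, find $p_t(a)\in[0,1]$ with $\sum_fW_t(f)\,\sigma(f(x_t,a)-p_t(a))=0$.
2. Choose $b_t\in\arg\max_ap_t(a)$, and put $w_t=p_t(b_t)$.
3. If some $\nu\in\mathcal C_t$ has $V_\nu(x_t)>w_t+\Delta/2$, *explore* by playing a uniformly random arm. Otherwise play $b_t$.
4. Set $W_{t+1}(f)=W_t(f)\big[1+\tfrac14\sigma(f(x_t,a_t)-p_t(a_t))(r_t-p_t(a_t))\big]$.

The root in Step 1 exists by the intermediate value theorem. It ensures that the weights always sum to one.

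## VI. Regret Analysis

### A. Preliminaries

Let $d=d(\mathbf x)\ge1$ be the VC dimension of $\mathcal H$ on the visited contexts. It does not depend on their order.

*Definition 3:* A *base* is a union of at most $A$ members of $\mathcal H$. Round $t$ is an $m$*-record* for a base $B$ if $x_t\notin B$ and some $H\in\mathcal H$ with $x_t\in H$ satisfies
$$|\{s<t:x_s\in H\setminus B\}|\le m .$$
We call $H$ a *witness*. The *record number* $\rho_m(\mathbf x)$ is the largest number of $m$-records for one base.

On a chain, the 0-records are the strict running maxima of the arrivals below a threshold.

If $\mathcal H$ is union-closed, every base is a member. We also use the following fact.

**(F)** If $\mathcal H$ is union-closed and $z_1,\dots,z_j$ are visited contexts, each lying in a member that avoids the others, then $j\le d$.

Indeed, unions of these members shatter $\{z_1,\dots,z_j\}$.

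We need two classical results. The *polymorphisms* of $\Gamma$ are the Boolean operations under which all its rules are closed. They form a clone, that is, a set of operations that contains the projections and is closed under composition.

**(P1)** [19] Exactly seven Boolean clones contain both constants. They are generated by the constants together with one of $\emptyset$, $\{\neg\}$, $\{\wedge\}$, $\{\vee\}$, $\{\wedge,\vee\}$, $\{\oplus\}$ and $\{\wedge,\neg\}$.

**(P2)** [20], [21] A nonempty Boolean relation that is closed under all polymorphisms of $\Gamma$ is a projection of the solution set of finitely many constraints from $\Gamma$ and equality.

### B. Main Results

We say that $\Gamma$ has *hard families* with a given property if the following holds for $A=2$, infinitely many $T$, and every $\Delta\in[T^{-1/8},1/4]$. There are a $\Gamma$-structure with $\ln X=O(\ln^2T)$ and a set $\mathcal F$ of persistent sequences, each with that property, such that
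$$\max_{\mathbf x\in\mathcal F}R_{1/4}(\pi,\mathbf x)\ge\sqrt T/25\quad\text{for every policy }\pi.\tag{2}$$

***Theorem 1:*** Let $\Gamma$ be a set of rules. In the displayed bounds, $\mathcal H$ is any $\Gamma$-structure, $\mathbf x$ is any persistent sequence, and $\mathbf x'$ is any reordering of $\mathbf x$.

**(a)** If $\Gamma$ is XOR-closed, then
$$R_\Delta(\mathrm{LSL},\mathbf x)\lesssim d(\mathbf x)\lesssim R^*_\Delta(\mathbf x').$$

**(b)** If $\Gamma$ is OR-closed, then
$$R_\Delta(\mathrm{LSL},\mathbf x)\lesssim\rho_0(\mathbf x)\lesssim R^*_\Delta(\mathbf x)^2,$$
$$\mathbb E\,R_\Delta(\mathrm{LSL},\tilde{\mathbf x})\lesssim d(\mathbf x)\lesssim R^*_\Delta(\mathbf x').$$
If in addition $\Gamma$ is not XOR-closed, it has hard families with $R^*_\Delta(\mathbf x)\lesssim T^{1/4}$. Hence no policy achieves an exponent below two.

**(c)** If $\Gamma$ is neither, it has hard families with $R^*_\Delta(\mathbf x)\lesssim1$ and $\mathbb E\,R^*_{1/4}(\tilde{\mathbf x})=\Omega(\sqrt T/\ln T)$.

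The theorem classifies rule sets by their hardest structures. A particular structure can be easier, as Section VII shows.

***Theorem 2:*** Let $\mathbf x$ be any sequence. Put $m=\lceil2\beta_T\rceil=O(A^2d\Delta^{-3}\ln(XT))$ and $\delta=1/(8\sqrt m)$. If $\mathcal H$ is closed under symmetric difference, then $R_\Delta(\text{P-LSL},\mathbf x)=O(dm/\Delta)$. If $\mathcal H$ is union-closed, then
$$R_\Delta(\text{P-LSL},\mathbf x)=O\Big(\frac d\Delta\big(m+R^*_\delta(\mathbf x)^2\big)\Big).$$
In either case, if $R^*_\varepsilon(\mathbf x)\le\kappa\varepsilon^{-c}$ for a fixed $c$ and all $\varepsilon\le1/4$, then the regret of P-LSL is bounded by a polynomial in $\kappa$, $A$, $1/\Delta$ and $\ln(XT)$.

### C. Proof of Theorem 1: Upper Bounds

*Lemma 1:* For every structure and every persistent sequence of length at most $T$,
$$R_\Delta(\mathrm{LSL},\mathbf x)\le8A^2n\rho_0(\mathbf x)/\Delta+1 .$$

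*Proof:* By Hoeffding's inequality, the mean of a batch of $n$ plays errs by more than $\eta$ with probability at most $T^{-2}$. There are at most $T$ batches. We may therefore assume that none errs, at a cost of $1$ in expected regret.

We first show by induction that $u_j(a)\ge\mu(y_j,a)$. Taking $H=\{\mu(\cdot,a)\ge\mu(x,a)\}$ in (1) gives $U(a)\ge\mu(x,a)$. An accepted arm has mean at least $V_\mu(x)-\Delta/2-\eta>V_\mu(x)-\Delta$. It is therefore optimal, and the bounds stored in Step 2 are valid. The bounds stored in Step 3 are clearly valid, and that step finds the optimal arm. So only exploring episodes incur regret, at most $An$ each.

Consider an exploring episode at $x$ whose first arm is $b$, and write $U=U(b)$. Then $\mu(x,b)<U-3\eta$. Let $v$ be the multiple of $\eta$ in $(U-3\eta,U-2\eta]$, and define the base
$$B_{b,v}=\{\mu(\cdot,b)\ge v\}\cup\bigcup_{a\ne b}\{\mu(\cdot,a)\ge v+3\eta\}.$$
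Since $\mu(x,b)<v$ and $V_\mu(x)\le U<v+3\eta$, we have $x\notin B_{b,v}$.

Let $H$ attain the maximum in (1) for arm $b$. Every earlier episode with $y_j\in H$ has $u_j(b)\ge v+2\eta$. If $b$ was sampled in that episode, then $\mu(y_j,b)\ge v$. Otherwise another arm was accepted, and its mean is at least $u_j(b)+\Delta-2\eta\ge v+3\eta$. In both cases $y_j\in B_{b,v}$.

The current episode thus begins with a 0-record for $B_{b,v}$. Since $0<v<1$, there are at most $8A/\Delta$ such bases. ∎

Our lower bounds use Bernoulli *test instances*. For $B\in\mathcal H$ and $\delta\le1/2$, the instance $\mu_B$ gives arm 1 the mean $\frac12+\delta$ on $B$ and $\frac12-\delta$ elsewhere. Arm 2 has mean $\frac12$, and each arm $a\ge3$ has mean $1/(4a)$. This instance has shape $\mathcal H$ and gap $\min\{\delta,1/4\}$.

Fix $B$ and a policy. For a set $S$ of rounds with contexts outside $B$, let $N(S)$ be the expected number of plays of arm 1 in $S$ under $\mu_B$. The regret under $\mu_B$ is at least $\delta N(S)$. For $G\in\mathcal H$ with $G\supseteq B$, put
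$$S(G,\tau)=\{t\le\tau:x_t\in G\setminus B\}.$$

*Lemma 2:* Let $\delta\le1/4$, $\theta=1/(32\delta^2)$ and $S=S(G,\tau)$. If $N(S)\le\theta$, the regret under $\mu_G$ is at least $\delta(|S|/2-\theta)$. Consequently, if one $B$ admits $w$ disjoint sets of this form, each of size at least $k$, then
$$R^*_{1/4}(\mathbf x)\ge\min\{w,k-1\}/8.\tag{3}$$

*Proof:* The KL divergence from the law of the first $\tau$ rounds under $\mu_B$ to that under $\mu_G$ is
$$N(S)\cdot2\delta\ln\frac{1+2\delta}{1-2\delta}\le16\delta^2N(S)\le\tfrac12 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Under $\mu_G$, arm 1 is therefore played in at most $\theta+|S|/2$ rounds of $S$ in expectation. Each other round of $S$ costs at least $\delta$.

For (3), take $\delta=1/4$, so that $\theta=1/2$. Either some set has $N(S)\le1/2$, or the regret under $\mu_B$ is at least $w/8$. ∎

*Lemma 3:* The following hold for every sequence.

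1. For every structure, $d\le3R^*_{1/4}\ln T+2$.
2. If $\mathcal H$ is closed under symmetric difference, then $\rho_m\le(m+1)d$.
3. If $\mathcal H$ is union-closed, then $\rho_0\le(8R^*_{1/4}+2)^2$.
4. If $\mathcal H$ is union-closed, then $\mathbb E\rho_0(\tilde{\mathbf x})\le d\log_2(eT(T+1))$.

*Proof:* 1) Draw $B$ uniformly from $2^d$ members with distinct traces on the visited contexts, and use $\mu_B$ with $\delta=1/2$. Let $\ell_t=\mathbf 1_B(x_t)$ and $\epsilon_t=\mathbb P(\mathbf 1\{a_t=1\}\ne\ell_t)$. The regret is at least $\frac12\sum_t\epsilon_t$.

Condition on the policy's randomness and on the rewards of the other arms, which are independent of $B$. Then $a_t$ is a function of $\ell_1,\dots,\ell_{t-1}$. The chain rule for entropy and Fano's inequality give
$$d\ln2\le\sum_t\epsilon_t\ln(e/\epsilon_t)\le\sum_t(\epsilon_t\ln T+1/T),$$
which implies the claim.

2) Here $\mathcal H$ is a vector space over $\mathbb F_2$. The visited contexts are linear functionals on it, of rank $d$. Fix a base $B$ and take $m+1$ bins. Process the rounds outside $B$ in order, placing each in a bin whose span does not contain its functional, if such a bin exists. At most $(m+1)d$ rounds are placed.

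If round $t$ is not placed, every member containing $x_t$ contains a context from each bin. So $t$ is not an $m$-record.

3) Take a base $B$ with $\rho_0$ records, and let $k=\lfloor\sqrt{\rho_0}\rfloor$. Form $k$ blocks of $k$ consecutive records. For each block, let $G$ be the union of $B$ and the block's witnesses, and let $\tau$ be its last record.

The set $S(G,\tau)$ contains the block's $k$ records and no round before the first of them. These sets are therefore disjoint, and (3) gives $k\le8R^*_{1/4}+1$.

4) We use backward analysis [22]. Fix $B$. By (F), among any $j$ episodes at most $d$ would begin with a 0-record if placed after the others.

Reveal the random order from the end. Given the later positions, position $j$ yields a record with probability at most $d/j$. The number $Z_B$ of records thus satisfies
$$\mathbb E\,2^{Z_B}\le\prod_{j\le T}(1+d/j)\le(eT)^d .$$
The variable $Z_B$ depends on $B$ only through its trace on the visited contexts. By Sauer's lemma there are at most $(T+1)^d$ traces. Sum over them and apply Jensen's inequality. ∎

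Lemmas 1 and 3 give all the displayed bounds in Theorem 1.

### D. Proof of Theorem 1: Hard Families

In both constructions, a short episode settles many later contexts but is hidden among many useless episodes. A forecast reveals which short episodes to use.

Throughout, $A=2$, the test instances have $\delta=1/4$ and base $\emptyset$, and $T$ is large. To *probe* an episode is to play both arms $n$ times and then keep the empirical winner. With probability at least $1-1/T$, all probes estimate both means within $\Delta/8$. We assume this event in the upper bounds, at a cost of $1$.

*Lemma 4:* Let $T=2k^4$. For the upward-closed sets of a chain of $k^2(k+1)$ contexts, there is a family of persistent sequences that satisfies (2) and has $R^*_\Delta(\mathbf x)=O(kn/\Delta)$ throughout.

*Proof:* The contexts are the triples $(g,i,j)$ with $1\le g,i\le k$ and $1\le j\le k+1$, in lexicographic order. Call $(g,i,k+1)$ *marker* $(g,i)$.

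A sequence is specified by $i_1,\dots,i_k\in\{1,\dots,k\}$ and consists of $k$ groups. Group $g$ first presents markers $(g,1),\dots,(g,i_g)$ for $2n$ rounds each. It then presents the *burst* $(g,i_g,1),\dots,(g,i_g,k)$ for $k^2$ rounds each. Since $\Delta\ge T^{-1/8}$, we have $2n\le k^2$ for large $T$. The sequence is thus persistent and has at most $T$ rounds. Extend its last episode to reach $T$.

*Without a forecast.* Fix a policy and choose $i_1,i_2,\dots$ in turn. Let $i_g$ be the first $i$ for which the episode of marker $(g,i)$ has $N\le1/4$, or $k$ if there is none. This is well defined because play depends only on the past. If there is no such $i$, the markers of the group contribute more than $k/4$ to $N$.

Otherwise, let $z$ be a context of the burst and let $\tau$ be the end of its episode. The set $S(\{y\ge z\},\tau)$ consists of that episode and the episode of marker $(g,i_g)$. If the episode of $z$ has $N\le1/4$, Lemma 2 gives regret at least $(k^2-1)/8$.

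If this never happens, every group contributes at least $k/4$ to $N$, and the regret under $\mu_\emptyset$ is at least $k^2/16$. In both cases (2) holds.

*With a forecast.* Probe the last marker $y_g$ of each group, obtaining its optimal arm $b_g$ and an estimate $\hat V_g$ of $V_\mu(y_g)$. On the other markers play $b_{g-1}$, where $b_0$ is arbitrary. If $g\ge2$ and $\hat V_g-\hat V_{g-1}\le\Delta/2$, play $b_{g-1}$ throughout the burst. Otherwise probe every episode of the burst.

If $V_\mu(y_g)-V_\mu(y_{g-1})<\Delta$, then $b_{g-1}$ is optimal at every context $z$ of group $g$, because
$$\mu(z,b_{g-1})\ge V_\mu(y_{g-1})>V_\mu(z)-\Delta .$$
An unprobed burst therefore costs nothing, and every group costs at most $4kn$. A group with $g\ge2$ and $V_\mu(y_g)-V_\mu(y_{g-1})\le\Delta/4$ costs at most $2n$. Since $V_\mu$ is nondecreasing and lies in $[0,1]$, at most $1+4/\Delta$ groups are not of this kind. ∎

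For the second construction, let $K=2^D$ and $T=2K^2$. Take a tree with node set $\mathcal Y$, root $o$ and depth $D$, in which each node of depth $i-1$ has $2^{D+1-i}$ children. A *branch* is the set of non-root nodes on a path that starts at the root, and it may be empty. Let $\mathcal H^-$ consist of the branches and $\mathcal Y$. Let $\mathcal H^+$ consist of the branches and their complements.

*Lemma 5:* For each of $\mathcal H^-$ and $\mathcal H^+$, there is a family of persistent sequences that satisfies (2) and has, throughout,
$$R^*_\Delta(\mathbf x)=O(Dn/\Delta),\qquad\mathbb E\,R^*_{1/4}(\tilde{\mathbf x})\ge(K/D-1)/8 .$$

*Proof:* Declare the root *active*. For $i=1,\dots,D$, phase $i$ presents every child of every active node of depth $i-1$, one episode each, in a fixed order. Two children of each such node are then declared active. The family consists of the sequences given by all these choices.

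Every phase has $K$ episodes. They last $2n$ rounds before phase $D$ and $K$ rounds in phase $D$, whose nodes are all active. We have $2nD\le K$ for large $T$. The sequence is thus persistent and has at most $T$ rounds. Extend its last episode to reach $T$.

*Without a forecast.* Choose the active children uniformly at random, and then choose a uniform active leaf. Run the policy on $\mu_\emptyset$. Given the history up to the end of phase $i$, the depth-$i$ node on the leaf's branch is uniform over the $K$ nodes of that phase.

Let $M$ be the expected total number of plays of arm 1. The expected number of these plays on the leaf's branch is then $M/K$. If $M>K/2$, some sequence has regret above $K/8$. Otherwise some sequence and some leaf's branch $G$ have $N(S(G,T))\le1/2$, and Lemma 2 gives regret at least $(K-1)/8$. Thus (2) holds.

*With a forecast.* It suffices to treat the larger structure $\mathcal H^+$. Run LSL on the active episodes alone. We claim that this subsequence has $\rho_0\le5D+3$.

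If a base contains the complement of a branch, at most $D$ contexts lie outside it. Otherwise the base $B$ is a union of at most two branches, so $|B|\le2D$. Its records are of two kinds.

- If the witness is a branch, the record's parent is the root or lies in $B$. There are at most $2(2D+1)$ such records.
- If the witness is the complement of a branch, at most $D$ earlier contexts lie outside $B$. There are at most $D+1$ such records.

This proves the claim, and Lemma 1 bounds the regret in active episodes by $O(Dn/\Delta)$.

Now consider the inactive episodes. The level sets of one arm are nested. Those that are branches lie in one branch, and those that are complements all contain the complement of one branch. The arm's mean is constant outside these two branches. Hence a single arm is optimal at all but $4D$ contexts.

Probe the first $8D+1$ inactive episodes, and play the majority winner in the remaining ones. Inactive episodes have distinct contexts and length $2n$, so this costs at most $2n(12D+1)$.

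*In random order.* A leaf's episode precedes those of its $D-1$ non-root ancestors with probability $1/D$. Let $L$ count such leaves. For each of them, take $G$ to be its branch and $\tau$ the end of its episode. Then $S(G,\tau)$ is exactly that episode. By (3), $R^*_{1/4}(\tilde{\mathbf x})\ge(L-1)/8$, and $\mathbb EL=K/D$. ∎

It remains to realize these structures with the rules of $\Gamma$. Both constants are polymorphisms of $\Gamma$, so (P1) applies.

*Case (b).* If $\Gamma$ is OR-closed and not XOR-closed, its clone is generated by the constants with $\{\vee\}$ or $\{\wedge,\vee\}$. Both clones preserve implication, which defines the structure in Lemma 4.

*Case (c).* If $\Gamma$ is neither, its clone is generated by the constants with $\emptyset$, $\{\wedge\}$ or $\{\neg\}$. The first two clones preserve the following constraints, which define $\mathcal H^-$:

- $y\Rightarrow\mathrm{parent}(y)$, for $y$ of depth at least two;
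- $o\Rightarrow z$, for all $z$;
- $(y\wedge y')\Rightarrow z$, for all $z$ and all $y,y'$ of which neither is an ancestor of the other.

For the third clone, write $y^\circ=\mathbf 1_H(y)\oplus\mathbf 1_H(o)$. The structure $\mathcal H^+$ is defined by $y^\circ\Rightarrow\mathrm{parent}(y)^\circ$ and $\neg(y^\circ\wedge y'^\circ)$, for the same $y$ and $y'$ as above. These ternary rules contain the constant vectors and are closed under negation.

By (P2), each constraint can be replaced by a bounded number of constraints from $\Gamma$ and equality, using fresh auxiliary contexts that never arrive. The resulting $\Gamma$-structure has $\ln X=O(\ln^2T)$, and its trace on the original contexts is the original structure.

Every instance of the new structure restricts to an instance of the original one, so the upper bounds carry over. Every test instance extends, so the lower bounds carry over. This completes the proof of Theorem 1. ∎

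### E. Proof of Theorem 2

*Lemma 6:* Let $\mathcal H$ be closed under union or under symmetric difference. With probability at least $1-1/T$, for every $\tau\le T$, at most $\beta_\tau$ of the first $\tau$ rounds contradict $\mu$.

*Proof:* Fix $\tau$ and let $Y=\{x_1,\dots,x_\tau\}$. We first show that, for each $H\in\mathcal H$, the procedure of Section V-B outputs a member with the same trace on $Y$ from some list of at most $d_\tau$ labeled contexts. For a vector space, use a basis of the functionals in $Y$.

For a union-closed structure we use spanning sets, as in [23]. Take a minimal $Z\subseteq Y\setminus H$ such that every member avoiding $Z$ avoids $Y\setminus H$. By minimality, each $z\in Z$ lies in a member that avoids $Z\setminus\{z\}$. Hence $|Z|\le d_\tau$ by (F). The largest member avoiding $Z$ contains $H$ and avoids $Y\setminus H$, as required.

Such a list has probability at least $(2X)^{-d_\tau-1}$. Applying this to the level sets of $\mu$ at the multiples of $\eta$, we obtain an $f$ with $|f-\mu|\le\eta$ on $Y$ and
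$$\ln(1/W_1(f))\le A\eta^{-1}(d_\tau+1)\ln(2X).$$

For $t\le\tau$, put $s_a=\sigma(f(x_t,a)-p_t(a))$. Then $s_a(\mu(x_t,a)-p_t(a))\ge s_a^2$. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/4$,
$$\mathbb E\big[W_t(f)/W_{t+1}(f)\mid\text{past},\,a_t=a\big]\le1-s_a^2/8 .$$

Whether round $t$ contradicts $\mu$ is determined before $a_t$ is drawn. If it does, some arm of probability at least $1/A$ has $|s_a|>\eta$. Let $O_t$ count the contradicting rounds up to $t$. Then
$$\exp\big(\eta^2O_t/(8A)\big)\,W_1(f)/W_{t+1}(f),\qquad t\le\tau,$$
is a supermartingale with initial value $1$. As $W_{\tau+1}(f)\le1$, Markov's inequality gives $\mathbb P(O_\tau>\beta_\tau)\le T^{-2}$. Take a union bound over $\tau$. ∎

*Lemma 7:* Under the same assumption, with $m=\lceil2\beta_T\rceil$,
$$R_\Delta(\text{P-LSL},\mathbf x)\le m+20\rho_m(\mathbf x)/\Delta+1 .$$

*Proof:* Assume the event of Lemma 6, so that $\mu\in\mathcal C_t$ for all $t$. We claim that if $\nu\in\mathcal C_t$ and a round $s\le t$ does not contradict $\nu$, then
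$$|V_\nu(x_s)-w_s|\le3\eta.\tag{4}$$
This is immediate if round $s$ explores. Otherwise $\nu\in\mathcal C_s$ gives
$$V_\nu(x_s)\le w_s+\Delta/2<\nu(x_s,b_s)+\Delta .$$
The gap then makes $b_s$ optimal for $\nu$, and (4) follows.

In particular, regret arises only in rounds that contradict $\mu$, of which there are at most $m$, and in the other exploring rounds. Let $t$ be one of the latter. By (4), some $\nu\in\mathcal C_t$ and some arm $a$ satisfy
$$\nu(x_t,a)>w_t+10\eta\ge V_\mu(x_t)+7\eta .$$
Let $v$ be the least multiple of $\eta$ that exceeds $V_\mu(x_t)$. Put $B=\{V_\mu\ge v\}$ and $H=\{\nu(\cdot,a)\ge v+6\eta\}$. Then $B$ is a base and $x_t\in H\setminus B$.

On $H\setminus B$ we have $V_\nu-V_\mu>6\eta$. By (4), every earlier round with a context in this set contradicts $\nu$ or $\mu$. There are at most $2\beta_T\le m$ such rounds, so $t$ is an $m$-record for $B$. Finally, $v$ takes at most $20/\Delta$ values. ∎

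*Lemma 8:* If $\mathcal H$ is union-closed, $m\ge1$ and $\delta=1/(8\sqrt m)$, then
$$\rho_m(\mathbf x)\le d\big(256R^*_\delta(\mathbf x)^2+25m\big).$$

*Proof:* Fix a policy, and let $R=R_\delta(\pi,\mathbf x)$ and $k=\lfloor4m+16\sqrt mR\rfloor+1$. Take a base $B$ with $\rho_m$ records. Form $w=\lfloor\rho_m/(dk)\rfloor$ blocks of $dk$ consecutive records.

In each block, take a minimal set of its witnesses that covers the contexts of its records. Each witness in this set covers a context that the others miss, so there are at most $d$ of them by (F). One of them, $H$, covers at least $k$ records.

Let $S=S(B\cup H,\tau)$, where $\tau$ is the block's last record. Then $|S|\ge k$, and at most $m$ rounds of $S$ precede the block. In Lemma 2 we have $\theta=2m$ and $\delta(k/2-\theta)>R$. Hence $N(S)>2m$, and more than $m$ of these expected plays fall within the time span of the block.

The spans are disjoint, so $R\ge\delta mw$. Therefore
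$$\rho_m<(w+1)dk\le d(8R+\sqrt m)(16R+5\sqrt m)\le d(256R^2+25m).$$
Take the infimum over policies. ∎

Lemma 7, combined with Lemma 3(2) or Lemma 8, gives the two bounds of Theorem 2. Its last assertion follows by bounding $d$ with Lemma 3(1). ∎

## VII. Effect of Context Arrivals on a Line

### A. Monotone Rewards

Present $K$ contexts for $K$ rounds each, with $K\ge An$. In decreasing order, $\rho_0=1$. In random order, Lemma 3(4) with $d=1$ gives $\mathbb E\rho_0=O(\ln T)$. In increasing order, each episode is a set $S(G,\tau)$ for the base $\emptyset$, so (3) gives $R^*_{1/4}\ge(\sqrt T-1)/8$.

This agrees with the contrast between the two orders simulated in [1]. It also shows that no algorithm can repair the unfavorable order in the worst case.

### B. Unimodal Rewards With Unknown Peaks

Let $\mathcal H$ consist of the intervals of $\{1,\dots,X\}$. This is the context structure of [1], with ties allowed. Let $h(\mathbf x)$ be the largest $h$ such that $h$ disjoint intervals each receive at least $h$ arrivals.

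***Theorem 3:*** For this structure, one policy $\pi$ satisfies, on every sequence,
$$\frac{h(\mathbf x)-1}8\le R^*_\Delta(\mathbf x)\le R_\Delta(\pi,\mathbf x)=O\Big(\frac{A\ln(AXT)}\Delta\,h(\mathbf x)\Big).$$

*Proof:* For the lower bound, apply (3) to the $h$ intervals, with $B=\emptyset$ and $\tau=T$.

For the upper bound, we use two standard algorithms. UCB1 has regret $O(A\Delta^{-1}\ln T)$ on a single context [24]. Exp4, tuned for $\ell$ rounds and $E$ experts, has regret $O(\sqrt{A\ell\ln E})$ over at most $\ell$ rounds [25].

Each arm's mean has total variation at most $2$ along the line. A change of optimal arm between adjacent contexts uses at least $2\Delta$ of the combined variation. The optimal map from contexts to arms thus has at most $A/\Delta$ changes. We take all such maps as experts, and there are at most $(AX)^{1+A/\Delta}$ of them.

In round $t$, let $k$ be the least power of two that exceeds $h(x_1,\dots,x_t)$. Restart all subroutines whenever $k$ changes. Call the round *heavy* if $x_t$ has now appeared at least $k$ times, and *light* otherwise. Use one copy of UCB1 per context on heavy rounds, and one copy of Exp4, tuned for $2k^2$ rounds, on light rounds.

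For a fixed $k$, fewer than $k$ contexts have heavy rounds. Each context has fewer than $k$ light rounds. Cut the line greedily into intervals with between $k$ and $2k$ light rounds, leaving a remainder with fewer than $k$. There are fewer than $k$ complete intervals, so there are fewer than $2k^2$ light rounds.

The regret for this value of $k$ is therefore $O(kA\Delta^{-1}\ln(AXT))$. Sum over the powers of two up to $2h(\mathbf x)$. ∎

In the worst case over rewards, the regret in this model is thus sublinear in the number of contexts exactly when $h(\mathbf x)$ is, up to the stated factors. The order of arrivals plays no role. A worst-case benefit from order needs further knowledge, such as the direction of monotonicity that the applications in [1] provide.

## VIII. Conclusion

For persistent contexts and a known gap, two closure tests determine what arrival order and arrival forecasts can be worth under any set of level-set rules. A forecast is worth nothing, at most a square root, or the difference between polylogarithmic and $\sqrt T$ regret. Monotonicity on partial orders and unimodality on graphs with a known peak obey the square law, and their favorable sequences are those with few records.

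We have not optimized the dependence on $A$ and $\Delta$, and our algorithms need to know $\Delta$. For contexts that change in every round, it remains open whether the factors of $d$ and the smaller comparison gap in Theorem 2 are necessary.
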